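# Copying as a constituency test: strong learning of smoothed parallel multiple context-free grammars

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributional learning of parallel multiple context-free grammars has relied on membership queries, and it recovers a set of strings rather than their structures. We show that copying allows both limitations to be removed for typical probabilistic grammars. We consider grammars in a binary normal form, with fixed dimension $p$, a fixed copying bound $r\ge 4p$, and $N$ nonterminals of each dimension, of which $P$ have lexical rules. We assume that $N$ exceeds a constant and that the vocabulary exceeds $P$ by an amount at most polylogarithmic in $N$.

Outside a set of measure zero, the string distribution determines the grammar up to a change of basis, and so determines its distribution over unlabelled derivation trees. Moreover, after a small random perturbation of any such grammar of bounded expected derivation size, this tree distribution can be learned from positive strings alone, in the form of a grammar with real weights. The time is polynomial when $P\ge N^c$ for a fixed $c>0$. It is quasi-polynomial even when $P=1$, where the only evidence of syntax is the pattern of repetitions.

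**Keywords** Grammatical inference · Strong learning · Copying · Smoothed analysis

## 1 Introduction and motivation

Clark and Yoshinaka (2014) gave a learning algorithm for a large class of parallel multiple context-free grammars (PMCFGs). These grammars can interleave and copy strings, and are plausibly rich enough for natural language syntax. Three gaps separate that result from the acquisition problem that motivates it. The learner asks membership queries. Each nonterminal must be definable by a few contexts. Finally, nothing is promised about the structures that the hypothesis assigns to sentences, which the authors single out as the more fundamental of their open issues.

These gaps cannot be closed for every grammar. A left-branching and a right-branching grammar may define the same string distribution. Even probabilistic finite automata can encode the noisy parity problem (Kearns et al. 1994). We therefore ask whether such failures are typical, using smoothed analysis (Spielman and Teng 2004): an adversary chooses the grammar, and its rule probabilities are then slightly perturbed at random.

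Our main result, Theorem 2, concerns binary grammars of dimension $p$ whose rules may use a variable up to $r\ge4p$ times. Let there be $N$ nonterminals of each dimension, with $N$ above a constant, and $P$ lexical categories. The relevant sentence length is
$$\ell=O\big(\lceil \log N/\log (P+1)\rceil^{\log_2 2r}\big).$$
Suppose there are at least $P+\ell$ words. Then almost all grammars are determined, up to a change of basis, by the probabilities of sentences of length at most $\ell$. Given bounded expected derivation size, the distribution over structures of a smoothed grammar can be learned from random sentences, in time polynomial with exponent $O(\ell^4)$.

No queries, anchor words or multiword lexical items are used. The number of nonterminals may far exceed the number of words, so the lexicon need not distinguish the nonterminals. The information that the lexicon fails to supply comes from copying.

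Section 2 explains the role of copying and Sect. 3 gives the definitions. Section 4 describes the method informally, and Sect. 5 contains the algorithm and the proofs.

## 2 Copying and constituency

Yoruba relative clauses can contain two copies of a phrase (Kobele 2006). Schematically, a rule with head $xyx$ turns $ab$ and $c$ into $abcab$. Suppose we know that the two occurrences of $a$ come from one leaf of the derivation, and likewise for $b$. In a grammar of dimension 1, the word $c$ cannot form a constituent with $a$ or with $b$, since it would then be copied too. So $ab$ is a constituent.

A grammar of higher dimension can evade this test by keeping $b$ and $c$ in separate components of a tuple. It has only $p$ components, however, and enough copies will exhaust them. This is why our bound on $r$ grows with $p$.

Without copying, our theorem would be false. If there is one lexical category and no rule copies, then the words of a sentence are independent and identically distributed given its length. Every context-free grammar of this kind has the same string distribution as its mirror image.

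## 3 Preliminaries

We fix $p\ge1$ and $r\ge4p$. Constants, including those hidden by $O(\cdot)$, depend only on $p$ and $r$. Elements of the vocabulary $\Sigma$ are called *words*. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}(M)=\min_{\|u\|=1}\|Mu\|$.

Tuples of strings are read from left to right. Factors and adjacency are always taken within one component. For a set $X$ of symbols, an *$X$-run* is a maximal nonempty factor over $X$, and $\Psi_X(\pi)$ is the vector counting the occurrences in $\pi$ of each symbol of $X$. A tuple is *marked* if its components begin with distinct symbols. A string has at most one factorisation into the components of a marked tuple.

### 3.1 Parallel multiple context-free grammars

**Definition 1** Let $1\le a,b,d\le p$. A *shape* of type $(a,b\to d)$ is a $d$-tuple $\rho$ of nonempty strings over $x_1,\dots,x_a,y_1,\dots,y_b$ such that:

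- **(S1)** Each variable occurs at least once and at most $r$ times.
- **(S2)** The first symbol is $x_1$. The $x_i$ first occur in increasing order, and so do the $y_i$.
- **(S3)** There is no pair $zz'$, of the form $x_ix_{i+1}$ or $y_iy_{i+1}$, such that every occurrence of $z$ or $z'$ lies in a factor $zz'$.

For example, $x_1y_1$ concatenates, $x_1y_1x_1$ copies, and $(x_1y_1,x_2y_2)$ creates cross-serial dependencies. We use rules of the forms
$$A(w):\!-\qquad\text{and}\qquad A(\rho):\!-\;A'(x_1,\dots,x_a),\,A''(y_1,\dots,y_b).$$
The first says that $A$ derives the word $w$. The second says that $A$ derives $\rho(\mathbf u,\mathbf v)$ whenever $A'$ derives $\mathbf u$ and $A''$ derives $\mathbf v$. The following proposition shows that this format loses no languages. It is not needed in later proofs.

**Proposition 1** *Every PMCFG language without the empty string has a grammar of this form, for some $p$ and $r$.*

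*Proof* Start from a non-deleting grammar (Seki et al. 1991). Remove empty components by recording them in the nonterminals. Next, record the first word of every component in the nonterminal and withhold it from the derived tuple, restoring it in the parent rule or in a new start rule. Remove empty components again.

A head without terminals is now a tuple of single variables. Unary rules with such heads only permute and duplicate components. There are finitely many such maps, so these rules can be eliminated like the unit rules of a context-free grammar. Except in rules $A(w):\!-$, replace each terminal occurrence by a lexical child. Every nonlexical rule now has at least two children. Binarise by repeatedly collecting the components of two children in a new nonterminal.

Finally, introduce a version of each nonterminal for each way of permuting its components and concatenating consecutive ones. To obtain its rules, rearrange the original heads accordingly and swap the children if necessary. Then renumber their variables by first occurrence, merge pairs that violate (S3), and use the corresponding versions of the children. ∎

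### 3.2 Probabilities and structures

There are $N$ nonterminals of each dimension $1,\dots,p$. One nonterminal of dimension 1 is the start symbol, and $P\ge1$ nonterminals of dimension 1 are *lexical*. A *probabilistic grammar* $\theta$ gives each nonterminal a probability distribution over its possible rules. These are all the binary rules with matching dimensions, together with the rules $A(w):\!-$ if $A$ is lexical. The set $\Theta$ of these grammars is a product of simplices.

We collect the probabilities of the rules of shape $\rho$ in an $N\times N^2$ matrix $T_\rho$. Those of the rules for $w$ form a vector $v(w)\in\mathbb R^N$. The row vector $\alpha$ indicates the start symbol. A *weighted grammar* has arbitrary real $T_\rho$, $v(w)$ and $\alpha$.

A *structure* is a derivation tree with its nonterminals erased, so that it has shapes at internal nodes and words at leaves. It specifies the constituents, how they are interleaved, and what is copied. Its value is given by
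$$\mathrm{val}(w)=v(w),\qquad \mathrm{val}(\rho(t,t'))=T_\rho(\mathrm{val}(t)\otimes\mathrm{val}(t')).$$
A structure of dimension 1 has weight $W(t)=\alpha\,\mathrm{val}(t)$. The probability $f(u)$ of a string is the sum of $W(t)$ over the finitely many structures with yield $u$.

A *change of basis* by invertible matrices $G_1,\dots,G_p$ replaces the parameters by
$$\tilde T_\rho=G_d^{-1}T_\rho(G_a\otimes G_b),\qquad \tilde v(w)=G_1^{-1}v(w),\qquad\tilde\alpha=\alpha G_1,\tag{1}$$
where $\rho$ has type $(a,b\to d)$. It leaves $W$ unchanged.

### 3.3 Schemas

A *schema* is like a structure, but each leaf is a tuple of at most $p$ variables, and all these variables are distinct. In a *word schema* every leaf is a single variable, called a *slot*. A repetition in the yield of a schema is always due to copying.

Let $\pi$ be a tuple of strings over slots, and let $\varphi$ assign words to the slots. We write $\mathrm{in}(\pi,\varphi)$ for the sum of the values, under $\varphi$, of all word schemas with yield $\pi$. For a single string $\pi$ we put
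$$F(\pi,\varphi)=\alpha\,\mathrm{in}(\pi,\varphi).$$
This is the probability of producing $\varphi(\pi)$ with exactly the pattern of copying shown by $\pi$. We omit $\varphi$ when it is understood.

A tuple is *ordered in* $z_1,\dots,z_d$ if these variables all occur and first occur in that order. We use the following observation repeatedly.

> If $c$ is ordered in $z_1,\dots,z_d$, and $\rho=(\rho_1,\dots,\rho_d)$ is ordered in variables $x_1,\dots,x_a$ absent from $c$, then the result $c[\rho]$ of substituting $\rho_j$ for $z_j$ is ordered in $x_1,\dots,x_a$.

Indeed, let $\rho_j$ be the first component containing $x_i$. The first occurrence of $x_i$ lies in the first copy of $\rho_j$, and the first copies of the components come in order.

To *collapse* a node is to replace its subtree by a fresh leaf $(z_1,\dots,z_d)$. If the node has yield $\mathbf u$ and the schema has yield $\pi$, the new yield $c$ satisfies $c[\mathbf u]=\pi$. When $\mathbf u$ is marked, this equation determines $c$.

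**Lemma 1** *In a schema with yield $\pi$, let a node have variable set $X$ and yield $(u_1,\dots,u_d)$.*

*(a) Every $X$-run of $\pi$ is a product of strings $u_i$, and $u_1$ begins with the first symbol of $X$ to occur in $\pi$.*

*(b) Consider $\Psi_X(\pi)$ and the vectors $\Psi_X(u)$ for factors $u$ of $\pi$ flanked on both sides by symbols outside $X$. They span a space of dimension at most $p$.*

*Proof* Collapse the node. By (S2) and the observation, the new yield is ordered in the $z_i$. Both parts of (a) follow. All the vectors in (b) are sums of vectors $\Psi_X(u_i)$. ∎

## 4 Intuition

The probability of a sentence is a sum over its structures. We look for sentences for which this sum has a form simple enough to invert.

Some tuples contain so much copying that, once their components are set apart in a sentence, every derivation must treat them as constituents. We call them *atoms*. An atom behaves like a lexical item of dimension $p$, although the grammar has no such items. Two atoms can be combined into a larger one. The supply of atoms therefore roughly squares at each step, and even one lexical category soon yields $N$ of them. For a typical grammar their vectors form a basis.

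### 4.1 Algorithm description

The learner first separates copying from accidental repetition, which takes it from $f$ to $F$.

It next forms phrases from pairs of atoms. Such a phrase is always a constituent, but it may be divided into components in several ways. The learner finds linear combinations of phrases, called *probes*, in which all divisions but one cancel. Probes behave like lexical items of any chosen dimension.

Finally, to measure the rules of shape $\rho$, it combines two probes by $\rho$ and places the result in a context that copies it $r$ times. The copying forces the two probes to form a constituent. The remaining ambiguity gives a triangular linear system for the rule weights.

## 5 Learning target and algorithm

From now on we assume $N\ge6$ and put
$$k=\left\lceil\frac{\log N}{\log(P+1)}\right\rceil,\qquad g=\lceil\log_2k\rceil+3,\qquad \ell=p(2r)^{g+3}.\tag{2}$$
We assume $|\Sigma|\ge P+\ell$. We fix a set $\Sigma_0$ of $P+\ell$ words, of which the first are $w_1,\dots,w_P$.

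**Special shapes.** Take the variables in the order $x_1,\dots,x_p,y_1,\dots,y_p$. For one such variable $z$, let $z_1,\dots,z_{2p-1}$ list the others in order, and put $D(z)=zz_1zz_2\cdots zz_{2p-1}z$. Define
$$\omega_i=x_iD(x_i)D(y_i),\qquad\omega=(\omega_1,\dots,\omega_p),\qquad\tau_d=(\omega_1,\dots,\omega_{d-1},\ \omega_d\cdots\omega_p).$$
Each variable occurs $4p$ or $4p-1$ times. The tuples $\tau_d$, which include $\omega=\tau_p$, are marked shapes. They contain $zz'z$ for all distinct variables $z,z'$.

A shape of type $(p,p\to d)$ is *isolating* if each $x_i$ has an occurrence adjacent to no $x$-variable, and each $y_i$ has an occurrence adjacent to no $y$-variable. Every $\tau_d$ is isolating.

The shape $\gamma_d$, of type $(d,p\to1)$, is obtained from $x_1^rx_2^r\cdots x_d^r$ by inserting $y_1,\dots,y_p,y_1,\dots$ cyclically, one variable in each of the $rd-1$ gaps.

**Atoms.** If $\mathbf s,\mathbf s'$ are $p$-tuples made of $2p$ distinct slots, then $\omega(\mathbf s,\mathbf s')$ is an *atom* of height 1. If $\beta,\beta'$ are atoms with disjoint slots, then $\omega(\beta,\beta')$ is an atom, of height one more than the larger of theirs. Atoms are marked.

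We build a list of $N$ *reference atoms*, with words assigned to their slots. Let $h=\lceil\sqrt N\rceil$ and $n_1=\min(P,h)$.

- Stage 1 lists, for each $i\le n_1$, an atom $\omega(\mathbf s,\mathbf s')$ in which both $\mathbf s$ and $\mathbf s'$ are assigned $(w_i,w_1,\dots,w_1)$.
- Each following stage adds $\omega(\beta,\beta')$ for unused ordered pairs of atoms from earlier stages, until the pairs run out or the list has $h$ entries.
- Once the list has $h$ entries, one last stage of the same kind extends it to $N$ entries.

Slots are renamed apart whenever an atom is used. Before the last stage the sizes satisfy $n_{j+1}=\min(h,n_1+n_j^2)$. Hence $n_j\ge\min(h,(P+1)^{2^{j-2}})$ for $j\ge2$, and there are at most $g$ stages in all. The last stage has enough pairs because $n_1+h^2\ge N$.

Call the list $\beta_1,\dots,\beta_N$, and let $Z$ be the matrix with columns $\mathrm{in}(\beta_i)$.

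**Context matrices.** For $\gamma$ of type $(a,p\to1)$, define the $N\times N$ matrix $O_\gamma$ by $z^\top O_\gamma u=\alpha T_\gamma(u\otimes z)$. Let $\rho$ and $\rho'$ have types $(a,b\to d)$ and $(a,b\to d')$. Let $C_{\rho\rho'}$ be the sum of $O_\gamma$ over the shapes $\gamma$ satisfying
$$\gamma(\rho'(\mathbf x,\mathbf y),\mathbf z)=\gamma_d(\rho(\mathbf x,\mathbf y),\mathbf z).\tag{3}$$
We write $\rho\leadsto\rho'$ if there is such a $\gamma$. No such $\gamma$ has two adjacent $y$-variables.

**Definition 2** For $\kappa\ge2$, a grammar is *$\kappa$-nondegenerate* if:

- **(N1)** For every $P$-element set $I\subseteq\Sigma_0$, the matrix $H_I=(f(w_iw))_{i\le P,\,w\in I}$ has an inverse of norm at most $\kappa$.
- **(N2)** $Z$ has an inverse of norm at most $\kappa$.
- **(N3)** Every $C_{\rho\rho}$ has an inverse of norm at most $\kappa$.
- **(N4)** For each $d$ there is a matrix $R_d$ of norm at most $\kappa$ such that $T_{\tau_d}R_d=\mathrm{Id}$ and $T_\rho R_d=0$ for all other isolating $\rho$.

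We first learn these grammars, and then show that smoothed grammars are among them with high probability.

### 5.1 Learning model

A grammar is *$\mu$-bounded* if a derivation from any nonterminal has at most $\mu$ nodes in expectation. The learner receives independent sentences from such a grammar. It knows $\Sigma$ and the numerical parameters in the theorem concerned. It reads at most $\ell+1$ words of each sentence.

It *strongly learns to accuracy $\varepsilon$* if it outputs a weighted grammar whose structure weights $\hat W$ satisfy
$$\sum_t|\hat W(t)-W(t)|\le\varepsilon.$$
The sum is over structures of all sizes. The same bound for strings follows.

The *$\sigma$-smoothing* of $\theta^0\in\Theta$ is the random grammar $\theta=(1-\sigma)\theta^0+\sigma\xi$, where $\xi$ is uniform on $\Theta$. It is drawn once, before any sentence.

### 5.2 Forced constituents

A marked $p$-tuple $\beta$ is *displayed* in $\pi$ if $\pi=c[\beta]$, where $c$ contains no variable of $\beta$, $c$ is ordered in $z_1,\dots,z_p$, and each $z_i$ has an occurrence adjacent to no $z$-variable.

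**Lemma 2** *Consider a schema with yield $\pi$.*

*(a) Suppose the $p$-tuples $\mathbf x,\mathbf y$ are leaves, $x_1$ is the first of their variables in $\pi$, and $\pi$ contains $y_1x_iy_1$ and $x_1y_ix_1$ for all $i$. Then $\mathbf x$ and $\mathbf y$ are the first and second children of a node with an isolating shape.*

*(b) If $\omega$ is displayed in $\pi$, and a node has exactly the variables of $\omega$, then its yield is $\omega$.*

*Proof* (a) Let $\nu$ be the lowest common ancestor of the two leaves, and $\nu'$ its child containing $\mathbf x$. Each $x_i$ is a run for $\nu'$, so by Lemma 1 it is a component of the yield of $\nu'$. This accounts for all $p$ components, so $\nu'$ is the leaf $\mathbf x$. The same argument applies to $\mathbf y$.

The yield of $\nu$ begins with $x_1$, so $\mathbf x$ is the first child. The factor $y_1x_iy_1$ lies in a product of components of this yield. Its middle symbol is therefore an occurrence of $x_i$ adjacent to no $x$-variable. The same holds for $y_i$.

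(b) Each $\omega_i$ is a run, hence a product of components of the node. The $\omega_i$ begin with $p$ different symbols. So there are exactly $p$ components, and we can name them $u_1,\dots,u_p$ with $u_i$ a prefix of $\omega_i$.

Each $u_i$ either equals $x_i$ or begins with $x_ix_i$. In $\omega$, equal symbols are adjacent only at the start of a component. Thus every factor after the first in the factorisation of $\omega_i$ is a single $x$-variable. Since $\omega_i$ ends in $y_i$, there is no such factor, and $u_i=\omega_i$.

The yield is therefore a permutation of $\omega$. Collapsing the node gives an ordered context, and the displaying context is also ordered. As $\omega$ is marked, the permutation is the identity. ∎

**Lemma 3** *If an atom $\beta$ is displayed in the yield of a word schema, then some node has yield $\beta$. If $\beta$ has height 1, the children of that node yield $p$-tuples of distinct slots. If $\beta=\omega(\beta',\beta'')$ for atoms $\beta',\beta''$, the node has shape $\omega$ and its children yield $\beta'$ and $\beta''$.*

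*Proof* Suppose $\beta$ has height 1 and slot set $X$. Let $\nu$ be the lowest node containing $X$. Each child of $\nu$ misses some $s'\in X$. For every $s\in X$ in that child, the factor $s'ss'$ shows that $s$ is a component of its yield. So each child contains at most $p$ slots of $X$. Since $|X|=2p$, each contains exactly $p$ of them and no other slot. Lemma 2(b) now applies.

In the other case $\beta'$ and $\beta''$ are displayed. By induction they are the yields of nodes. Collapse these nodes and apply both parts of Lemma 2. ∎

In particular,
$$\mathrm{in}(\omega(\beta',\beta''))=T_\omega(\mathrm{in}(\beta')\otimes\mathrm{in}(\beta'')).\tag{4}$$
More generally, Lemma 3 lets us treat displayed atoms as leaves. To evaluate $F$ on a string built from displayed atoms, we replace each atom $\beta$ by a $p$-tuple of variables with value $\mathrm{in}(\beta)$, and sum over the schemas for the resulting string.

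The *level* of a shape $(\rho_1,\dots,\rho_d)$ is the sequence $(d,b_2,\dots,b_d)$, where $b_i=1$ if $\rho_i=\rho_{i-1}$ and $b_i=0$ otherwise. We order levels lexicographically. There are fewer than $2^p$ of them.

**Lemma 4** (Constituency test) *Let $\rho$ have type $(a,b\to d)$. Every schema with leaves $\mathbf x,\mathbf y,\mathbf z$ and yield $\gamma_d(\rho(\mathbf x,\mathbf y),\mathbf z)$ has the form $\gamma(\rho'(\mathbf x,\mathbf y),\mathbf z)$. Moreover, if $\rho\leadsto\rho'$, then:*

*(a) either $\rho'=\rho$ or $\rho'$ has a higher level;*

*(b) if $\rho$ is isolating, so is $\rho'$;*

*(c) if $\rho'$ is marked, then $\rho'=\rho$.*

*Proof* Suppose $\mathbf z$ is the sibling of one of the other leaves, whose variable set we call $X$. Choose a component $\rho_j$ containing a variable of the remaining leaf, and fix one occurrence of that variable.

The $r$ copies of $\rho_j$ are separated by single $z$-variables, and every $z_i$ appears among these separators. The factors between consecutive copies of the chosen occurrence thus give, on the variables $X\cup\{z_1,\dots,z_p\}$, the count vectors
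$$(\Psi_X(\rho_j),e_i),\qquad i=1,\dots,p,$$
where the $e_i$ are the unit vectors. These are independent. By Lemma 1(b), the count vector of the whole string is a linear combination of them. Its $z$-coordinates sum to $rd-1$, so
$$r\,\Psi_X(\rho)=(rd-1)\,\Psi_X(\rho_j).$$
If $d=1$, this forces $\Psi_X(\rho)=0$. If $d\ge2$, then $rd-1$ is coprime to $r$ and so divides every entry of $\Psi_X(\rho)$. Both are impossible, as these entries lie between 1 and $r$.

Hence $\mathbf x$ and $\mathbf y$ are siblings. The order of the children is determined because the string begins with $x_1$.

(a) Let $\rho'$ have $d'$ components. The string has $rd$ runs over the variables of $\mathbf x$ and $\mathbf y$, arranged in $d$ blocks of $r$. The shape $\gamma$ has at most $rd'$ occurrences of variables of its first child. So $d'\ge d$.

Suppose $d'=d$. Each run is then a single variable of $\gamma$, and each such variable is used $r$ times. Let $j(i)$ be the block in which the $i$th variable first occurs, so that $\rho'_i=\rho_{j(i)}$. By (S2), $j$ is nondecreasing and $j(i)\le i$.

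Suppose $\rho'\ne\rho$, and let $m\ge2$ be the first index where they differ. For $i<m$, the components of $\rho$ with indices from $j(i)$ to $i$ are all equal. This follows by induction from $j(i-1)\le j(i)\le i$ and $\rho_i=\rho'_i=\rho_{j(i)}$. Since $j(m-1)\le j(m)\le m-1$, we obtain
$$\rho'_m=\rho_{m-1}=\rho'_{m-1},\qquad\text{whereas}\qquad\rho_m\ne\rho_{m-1}.$$
So $\rho'$ has the higher level.

(b) Each component of $\rho$ is a product of components of $\rho'$, and cutting a string creates no adjacencies.

(c) All $r$ copies of $\rho_j$ are factorised in the same way. By (S1) for $\gamma$, each component of $\rho'$ is therefore used exactly once in factorising $\rho_1,\dots,\rho_d$. By (S2) they are used in order, and by (S3) no $\rho_j$ uses two of them. ∎

### 5.3 Construction of hypothesis

Throughout this subsection the target is $\kappa$-nondegenerate.

**Lemma 5** *The values $F(\pi,\varphi)$ with $|\pi|\le\ell$ can be computed from the values $f(u)$ with $|u|\le\ell$ in $|\Sigma|^{O(\ell)}$ arithmetic operations. Input errors of at most $\eta$ cause output errors of at most $(\kappa|\Sigma|)^{O(\ell^2)}\eta$, provided this bound is below 1.*

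*Proof* The vectors $v(w)$ lie in the $P$-dimensional space of lexical coordinates, and $f(ww')=\alpha T_{x_1y_1}(v(w)\otimes v(w'))$. By (N1), each $P$-element set $I\subseteq\Sigma_0$ gives a basis of this space. The coordinates of any $v(w)$ in that basis are $H_I^{-1}(f(w_iw))_{i\le P}$.

Fix the length of $\pi$ and use downward induction on its number of slots. A structure partitions the positions of its yield according to the leaf from which they come. If $\varphi$ is injective, we therefore have
$$F(\pi,\varphi)=f(\varphi(\pi))-\sum_{\pi'}F(\pi',\varphi').$$
Here $\pi'$ ranges over the strict refinements of the partition defined by $\pi$, and $\varphi'$ is the induced assignment. Those terms have more slots and are already known.

For general $\varphi$, note that $F$ is multilinear in the vectors assigned to the slots. Expand these vectors one at a time, each in a basis $I$ that avoids the words already chosen in the current term. Such an $I$ exists because $|\Sigma_0|=P+\ell$. This expresses $F(\pi,\varphi)$ through at most $P^\ell$ injective assignments.

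There are at most $\ell^\ell$ partitions, and all true values of $F$ lie in $[0,1]$. Each basis coefficient has magnitude at most $\kappa P$ and error at most $(\kappa P)^{O(1)}\eta$. Each of the at most $\ell$ rounds thus multiplies the error by $(\kappa|\Sigma|)^{O(\ell)}$. ∎

We use the following *test matrices*. The index $m$ labels rows, the other indices label columns, and all range from 1 to $N$.

- For isolating $\rho$ with $d$ components, $M_\rho[m;i,j]=F(\gamma_d(\rho(\beta_i,\beta_j),\beta_m))$.
- For $\gamma$ of type $(a,p\to1)$ with no adjacent $y$-variables, $Q_\gamma[m;i,j]=F(\gamma(\tau_a(\beta_i,\beta_j),\beta_m))$.
- For $\rho$ of type $(a,b\to d)$, $Y_\rho[m;i,j,i',j']=F(\gamma_d(\rho(\tau_a(\beta_i,\beta_j),\tau_b(\beta_{i'},\beta_{j'})),\beta_m))$.
- $L$ is the row vector with entries $F(\tau_1(\beta_i,\beta_j))$.
- For $w\in\Sigma$, $u_w[m]=F(\gamma_1(s,\beta_m))$, where the slot $s$ is assigned $w$.

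An atom of height at most $g$ has total length at most $p(2r)^g$, so all these strings have length at most $\ell$. Every reference atom in them is displayed.

A *probe* of dimension $d$ is an $N^2\times N$ matrix $\Lambda_d$ satisfying
$$M_{\tau_d}\Lambda_d=\mathrm{Id},\qquad M_\rho\Lambda_d=0\quad\text{for all other isolating }\rho.\tag{5}$$

**Lemma 6** *Probes exist, with norm $(\kappa N)^{O(1)}$. Apply the change of basis (1) with $G_d=(Z^\top C_{\tau_d\tau_d})^{-1}$. For any choice of probes,*
$$\tilde v(w)=u_w,\qquad\tilde\alpha=L\Lambda_1,\qquad Y_\rho(\Lambda_a\otimes\Lambda_b)=\sum_{\rho\leadsto\rho'}\tilde C_{\rho\rho'}\tilde T_{\rho'}.\tag{6}$$
*Here $\tilde C_{\rho\rho'}$ is the sum of $Q_\gamma\Lambda_{d'}$ over the shapes $\gamma$ in (3). These equations determine every $\tilde T_\rho$ by back substitution.*

*Proof* For isolating $\rho$, put $X_\rho=T_\rho(Z\otimes Z)$. Lemmas 3 and 4 give
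$$M_\rho=\sum_{\rho\leadsto\rho'}Z^\top C_{\rho\rho'}X_{\rho'}.\tag{7}$$
By Lemma 4(b), only isolating shapes occur. By Lemma 4(a), the system is triangular in the level. Its diagonal blocks are invertible by (N2) and (N3). By Lemma 4(c), $X_{\tau_d}$ occurs only in the equation for $\tau_d$. Downward induction on the level now shows that (5) is equivalent to
$$X_{\tau_d}\Lambda_d=G_d,\qquad X_\rho\Lambda_d=0\quad\text{for all other isolating }\rho.\tag{8}$$
By (N4), $\Lambda_d=(Z\otimes Z)^{-1}R_dG_d$ is a solution of the required norm.

We have $u_w=Z^\top O_{\gamma_1}v(w)$ and $C_{\tau_1\tau_1}=O_{\gamma_1}$, which gives the first equation of (6). The second follows from $L=\alpha X_{\tau_1}$.

In the strings defining $Q_\gamma$, Lemma 2(a) shows that $\beta_i$ and $\beta_j$ are the children of a node with some isolating shape $\rho'$. So $Q_\gamma$ is a sum of terms $K_{\rho'}X_{\rho'}$, where the matrix $K_{\rho'}$ accounts for the rest of the schema. Multiplication by $\Lambda_a$ leaves only $\rho'=\tau_a$. Since $\tau_a$ is marked, the root shape is then $\gamma$. Therefore
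$$Q_\gamma\Lambda_a=Z^\top O_\gamma G_a,\qquad\text{and so}\qquad\tilde C_{\rho\rho'}=Z^\top C_{\rho\rho'}G_{d'}.$$

In the same way, $Y_\rho$ is a sum of terms $K_{\rho_1\rho_2}(X_{\rho_1}\otimes X_{\rho_2})$ over pairs of isolating shapes. The probes leave only the pair $(\tau_a,\tau_b)$. Collapsing these two nodes gives exactly the schemas of Lemma 4. Hence
$$Y_\rho(\Lambda_a\otimes\Lambda_b)=\sum_{\rho\leadsto\rho'}Z^\top C_{\rho\rho'}T_{\rho'}(G_a\otimes G_b),$$
which is the last equation of (6). This system is triangular, with invertible diagonal blocks $\tilde C_{\rho\rho}$. ∎

### 5.4 Learning algorithm

Stack the equations (5) as $M\Lambda_d=E_d$. Hats denote estimates. The accuracy $\eta$ and the sample size are chosen in the proof of Theorem 1.

**Algorithm 1**

*Data:* a sample of sentences. *Result:* a weighted grammar.

1. Let $\hat f(u)$ be the relative frequency of $u$, for $|u|\le\ell$.
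2. Estimate the test matrices by Lemma 5.
3. For each $d$, let $\hat\Lambda_d$ minimise $\|\hat M\Lambda-E_d\|_F^2+\eta^2\|\Lambda\|_F^2$.
4. Solve (6) with these estimates, from the highest level down, and output the resulting grammar.

**Lemma 7** *Let $\theta$ be $\mu$-bounded, and let $n=O(N^2+|\Sigma|)$ bound the number of rules of a nonterminal in a weighted grammar. Suppose every parameter of a weighted grammar is within $\zeta\le1/(16n\mu^2)$ of that of $\theta$. Then*
$$\sum_t|\hat W(t)-W(t)|\le(8n\mu+2N)\zeta.$$

*Proof* Let $m_A\le\mu$ be the expected size of a derivation from $A$, and put $c=8n\zeta$. Increase every rule weight of $\theta$ by $\zeta$. We claim that the derivations from $A$ then have total weight at most $1+cm_A\le2$. By induction on a bound on their height, the total is at most
$$1+c(m_A-1)+c^2\mu^2+4n\zeta\le1+cm_A.$$

For each derivation, the error in its product of rule weights is at most the increase in that product. These increases sum to at most $c\mu$. Errors in $\alpha$ add at most $2N\zeta$. Erasing nonterminals cannot increase the total error. ∎

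**Theorem 1** *Let $r\ge4p$, $N\ge6$ and $|\Sigma|\ge P+\ell$, and let $0<\varepsilon,\delta<1$. With probability at least $1-\delta$, Algorithm 1 strongly learns any $\mu$-bounded, $\kappa$-nondegenerate grammar to accuracy $\varepsilon$. Its time and sample size are $(\kappa N|\Sigma|\mu/(\varepsilon\delta))^{O(\ell^2)}$.*

*Proof* Suppose that $M$ and the other test matrices are known to within $\eta$ in norm. Let $\Delta=(\kappa N)^{O(1)}$ bound the Frobenius norm of an exact probe. That probe gives the objective in step 3 a value of at most $2\eta^2\Delta^2$. Hence
$$\|\hat\Lambda_d\|_F\le2\Delta,\qquad\|M\hat\Lambda_d-E_d\|_F\le4\eta\Delta.$$

The system (7) has a constant number of levels. Its blocks, and the inverses of its diagonal blocks, have norm $(\kappa N)^{O(1)}$. So $\hat\Lambda_d$ satisfies (8) up to an error of $(\kappa N)^{O(1)}\eta$.

The proof of Lemma 6 shows that the products of the true test matrices with the probes depend on the probes only through the matrices $X_\rho\Lambda_d$. The accompanying factors have norm $N^{O(1)}$. The coefficients and data in (6) are therefore computed to within $(\kappa N)^{O(1)}\eta$. For $\eta$ below a suitable inverse polynomial, back substitution preserves a bound of this form.

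For the analysis, undo the change of basis. This does not alter $\hat W$, and it leaves every parameter within $(\kappa N)^{O(1)}\eta$ of that of the target. By Lemma 7, it suffices to take $\eta=(\kappa N|\Sigma|\mu/\varepsilon)^{-c}$ for a large constant $c$.

By Lemma 5, this requires $\hat f$ to within $(\kappa N|\Sigma|\mu/\varepsilon)^{-O(\ell^2)}$. Hoeffding's inequality and a union bound over the short strings give the sample size. The remaining computations are rational linear algebra on matrices of polynomial size. ∎

### 5.5 Smoothed grammars

For each nonterminal of dimension $d$, choose one *slack rule*, of the $d$-component shape $(x_1x_1y_1y_1,\ x_1x_1,\dots,x_1x_1)$. These shapes play no part in Definition 2. They are not isolating and they have adjacent $y$-variables. They also do not occur in schemas for atoms: by Lemma 3, every shape there either does not copy or uses each variable at least $4p-1\ge3$ times.

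We use the probabilities of the other rules as coordinates. Under $\sigma$-smoothing they are uniformly distributed on a convex body.

Let $n$ be as in Lemma 7. Each rule probability of $\xi$ is below $\lambda$ with probability at most $n\lambda$. Take $\lambda=\delta/(2pNn^2)$. With probability at least $1-\delta/2$, all of them, including the slack ones, are at least $\lambda$. We then call $\theta$ *interior*. The ball of radius $\lambda_0=\sigma\lambda/\sqrt n$ about an interior point lies in the body.

We shall reveal linear functions of the coordinates in sequence, each chosen in the light of the earlier values. By induction, the conditional distribution remains uniform on the corresponding affine slice of the body.

**Lemma 8** *Let $B$ be a matrix of distinct coordinates. Suppose that all that has been revealed is some other coordinates and the values $Bu$ for $u$ in a subspace $U_0$. Let the revealed values determine matrices $U$ and $V$ with $m$ columns, and a subspace $K$ of codimension at least $m$ in the target space of $B$. Write $\Pi_{U_0}$ and $\Pi_K$ for the projections orthogonal to these subspaces.*

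*For $s,t>0$, the probability that $\theta$ is interior, that $s_{\min}(\Pi_{U_0}U)\ge s$, and that*
$$s_{\min}(\Pi_K(BU+V))<st/\sqrt m$$
*is at most $mt/\lambda_0$.*

*Proof* If the last inequality holds, some column of $BU+V$ is within $st$ of the span of $K$ and the other columns. Fix a column $j$ and reveal the others. Choose a unit vector $a$ orthogonal to them and to $K$. Choose a unit vector $b$ orthogonal to $U_0$ and to the other columns of $U$, with $b^\top U_j\ge s$.

Moving $B$ in the unit direction $ab^\top$ changes nothing that has been revealed. It changes $a^\top(BU_j+V_j)$ at a rate of at least $s$. On each line in this direction, the bad points thus lie in an interval of length at most $2t$. If the line contains an interior point, it meets the body in a chord of length at least $2\lambda_0$, on which the conditional distribution is uniform. So column $j$ contributes at most $t/\lambda_0$. ∎

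Let $N_0$ be the larger of 6 and the number of isolating shapes.

**Lemma 9** *Let $N\ge N_0$ and $0<\sigma\le1$. With probability at least $1-\delta$, the $\sigma$-smoothing of any grammar is $\kappa$-nondegenerate with $\kappa=(N|\Sigma|/(\sigma\delta))^{O(\ell^2)}$.*

*Proof* We apply Lemma 8 to a total of $N|\Sigma|^{O(\ell)}$ columns. Choose $t=(N|\Sigma|/(\sigma\delta))^{-O(\ell)}$ so that the failure probabilities sum to at most $\delta/2$. Suppose that $\theta$ is interior and that no application fails.

For (N1), $H_I$ is a product of three $P\times P$ matrices of coordinates. Two hold lexical probabilities, and one holds the start rules of shape $x_1y_1$ with lexical children. For (N3), $C_{\rho\rho}$ is the coordinate matrix $O_{\gamma_d}$ plus other coordinates. Lemma 8, with $U=\mathrm{Id}$ and $U_0=K=0$, bounds the least singular value of each of these square matrices below by $t/N$.

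For (N4), stack the matrices $T_\rho$ for isolating $\rho$. The stack has at most $N_0N\le N^2$ rows. The same argument, applied to its transpose, gives a right inverse of norm at most $N/t$. The matrices $R_d$ are blocks of that inverse.

It remains to prove (N2). Let $J_d$ have as its $i$th column, for $i\le n_1$, the vector $\mathrm{in}(s_1,\dots,s_d)$ of a $d$-tuple of slots assigned $(w_i,w_1,\dots,w_1)$. We already have $s_{\min}(J_1)\ge t/N$. For $d\ge2$,
$$J_d=T_{(x_1,\dots,x_{d-1},y_1)}\big(J_{d-1}\otimes v(w_1)\big)+V,$$
where neither $J_{d-1}$ nor $V$ involves the rule matrix shown. This is because every proper subtree of such a schema has dimension below $d$, and the root shape determines the children's yields. Lemma 8 gives $s_{\min}(J_p)\ge(t/N)^{2p}$.

Now reveal all coordinates outside $T_\omega$, and follow the stages that build the reference atoms. Before a stage, let $S$ be the matrix consisting of $J_p$ and the vectors of the atoms built so far. Suppose $s_{\min}(S)\ge s$, where $s\le1$.

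The new vectors are the columns of $T_\omega U+V$, where $U$ consists of columns of $S\otimes S$ on which $T_\omega$ has not yet been evaluated. After stage 1, equation (4) gives $V=0$. At stage 1, Lemma 3 shows that $V$ is a sum over schemas with other root shapes and no copying below the root, so it does not involve $T_\omega$.

Let $U_0$ be the span of the columns of $S\otimes S$ already used. Since $s_{\min}(S\otimes S)\ge s^2$, we have $s_{\min}(\Pi_{U_0}U)\ge s^2$. Before the last stage, let $K$ be the column space of $S$. Its codimension is large enough because $n_1+h\le2h\le N$. At the last stage, let $K$ be the span of the $h$ earlier atom vectors alone.

By Lemma 8, the new block has least singular value at least $s'=s^2t/N$ after projection orthogonal to $K$. Its norm is at most $N$, since its entries are probabilities. Suppose a combination of the new columns and the old columns spanning $K$ has norm 1. The new coefficients then have norm at most $1/s'$, and the old ones have norm at most $(1+N/s')/s$. So the enlarged matrix has least singular value at least
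$$\frac{ss'}{N+2}=\frac{s^3t}{N(N+2)}.$$

There are at most $g$ stages. Hence $\|Z^{-1}\|\le(N/t)^{O(3^g)}$, and $3^g\le\ell$. ∎

**Theorem 2** *Fix $p\ge1$ and $r\ge4p$. Let $N\ge N_0$, $1\le P\le N$ and $|\Sigma|\ge P+\ell$, with $\ell$ as in (2).*

*(i) There is a set of measure zero in $\Theta$ such that any two grammars outside it that agree on strings of length at most $\ell$ differ by a change of basis. In particular, they give every structure the same probability.*

*(ii) Let $\theta^0$ be any $\mu$-bounded grammar, let $0<\sigma\le1/(4\mu)$, and let $0<\varepsilon,\delta<1$. With probability at least $1-\delta$ over the smoothing and the sample, Algorithm 1 strongly learns the $\sigma$-smoothing of $\theta^0$ to accuracy $\varepsilon$. Its time and sample size are*
$$\left(\frac{N|\Sigma|}{\sigma\varepsilon\delta}\right)^{O(\ell^4)}.$$
*The exponent is constant when $P\ge N^c$ for a fixed $c>0$, and is $(\log N)^{O(1)}$ for every $P\ge1$.*

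*Proof* (i) Apply Lemma 9 with $\sigma=1$ and let $\delta$ tend to zero. Almost every grammar is $\kappa$-nondegenerate for some $\kappa$. By Lemmas 5 and 6, two such grammars that agree on short strings can be brought to the same weighted grammar by changes of basis.

(ii) Let $m_A$ be the expected derivation sizes for $\theta^0$. We have
$$1+2(1-\sigma)(m_A-1)+4\sigma\mu\le2m_A.$$
By induction on depth, the expected sizes after smoothing are at most $2m_A$, so the smoothed grammar is $2\mu$-bounded. Combine Lemma 9 and Theorem 1, each with confidence parameter $\delta/2$, and use $\mu\le1/\sigma$.

Finally, $\ell=O(k^{\log_22r})$. We always have $k\le\lceil\log_2N\rceil$, and $k\le\lceil1/c\rceil$ when $P\ge N^c$. ∎

The hypothesis also approximates the adversary's grammar. Couple the two derivations until a rule is drawn from $\xi$, which happens with probability at most $\sigma\mu$. The output is then within $\varepsilon+2\sigma\mu$ of the structure distribution of $\theta^0$, in the same norm.

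## 6 Discussion and conclusion

### 6.1 Related work

The use of copying contexts as tests comes from Clark and Yoshinaka (2014), who define nonterminals by them. We use them to force constituency. Shibata and Yoshinaka (2016) learn context-free grammars with distributional properties from stochastic positive data.

The closest results on strong learning are those of Clark and Fijalkow (2020), for anchored context-free grammars, and Clark (2021), for a class of well-nested multiple context-free grammars. Both give consistent estimators under structural conditions, without copying. They recover nonterminal labels, which we do not. Parley et al. (2026) study random context-free grammars of uniform depth through root classification.

Spectral methods estimate latent-variable grammars when the trees are observed (Cohen et al. 2012). For strings alone, Bailly et al. (2013) formulate learning as low-rank matrix completion. Hsu, Kakade and Liang (2012) separate the contributions of different trees by linear algebra in restricted parsing models. Our triangular systems are a form of their unmixing.

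Recovery in an observable basis follows Hsu, Kakade and Zhang (2012). Tensor products of perturbed vectors are used by Bhaskara et al. (2014) to handle more hidden components than observed dimensions. Bounding a least singular value through the distance of a column from the others is standard (Rudelson and Vershynin 2008).

### 6.2 Limits of the approach

The change of basis cannot be avoided. Suppose all rule probabilities are positive. Take two nonterminals other than the start symbol, of the same dimension and both lexical or both nonlexical. Replacing one by a slight mixture of the two, and compensating in the rules that use them, gives another probabilistic grammar with the same $W$.

The output may have negative weights, and we do not show how to convert it into a probabilistic grammar. Smoothing gives every rule positive probability, including the copying rules on which our tests depend. Theorem 2 thus concerns distributions, and does not identify the language of $\theta^0$ exactly. The constants and exponents are far too large for practical use.

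### 6.3 Conclusion

Given enough copying and a few more words than lexical categories, a typical large probabilistic PMCFG in normal form reveals its structures through its strings. This holds even when all words belong to one category.

Two questions remain open. The first is whether $r=2$ suffices for every dimension, which would bring the tests closer to attested copying constructions. The second is whether quasi-polynomial time is necessary when the number of lexical categories is bounded.
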